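# Turn-Sync: Globally Convergent Camera Location Recovery and a Sharp Threshold for Corrupted Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of $n$ camera locations from pairwise directions, some of which are replaced by adversarial values. The main theorem of Cycle-Sync (Li, Shi and Lerman, 2025) uses triangles to separate clean from corrupted edges. On an Erdős–Rényi graph with edge probability $p$ and corruption probability $q$, it requires $p\gtrsim\sqrt{\log n/n}$ and $q\lesssim1/\sqrt{\log n}$. We give a first-order solver that converges linearly to the locations themselves, under a deterministic condition that involves no triangles. In the same probabilistic model it succeeds whenever $q<1/2$ and $np(1-2q)^2\ge C\log n$, which is optimal up to $C$, and it is stable under noise. For every fixed $q<1/2$, two further polynomial-time steps attain the sharp threshold $np(\sqrt{1-q}-\sqrt q)^2=\log n$. We prove the matching lower bound.

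## 1 Introduction

A global Structure-from-Motion pipeline must place the cameras in space before it can reconstruct a scene. Once the orientations are known, each matched image pair gives the direction between two cameras, but not their distance. Mismatches make some directions wrong, and repeated structures can make the wrong directions agree with one another. A useful guarantee should therefore allow arbitrary corrupted values.

Let $t_1,\dots,t_n\in\mathbb R^3$ be distinct locations, with $n\ge3$, and let $G=([n],E)$ be the viewing graph. Each edge carries a unit vector $\gamma_{ij}=-\gamma_{ji}$. On the good edges $E_g$ it equals
$$\gamma^*_{ij}=(t_i-t_j)/|t_i-t_j|.$$
On the bad edges $E_b=E\setminus E_g$ it is arbitrary. The partition is unknown, and the goal is to find the locations up to translation and positive scale.

We also consider the probabilistic model analyzed in [1, Appendix B], which we call $\mathcal M(n,p,q)$. The locations are i.i.d. $N(0,I_3)$, the graph is $G(n,p)$, and each edge is bad independently with probability $q$. An adversary who sees all of this then chooses the bad directions. We determine when recovery is possible in this model.

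### 1.1 Relevant previous works

Exact recovery under adversarial corruption was proved for ShapeFit by Hand, Lee and Voroninski [2], and for the LUD program [3] by Lerman, Shi and Zhang [4]. Both results need degrees polynomial in $n$ and a vanishing corrupted fraction.

The closest work is Cycle-Sync [1], which builds on the AAB statistic [5] and cycle-edge message passing [6]. Its Theorem 2.1 shows that reweighted triangle inconsistencies separate $E_g$ from $E_b$ if the triangles are well shaped and few of them are corrupted. That theorem concerns the initial edge weights, and its authors leave open a guarantee for a complete solver. Its range of $p$ cannot be substantially extended, because a typical edge lies in no triangle when $p\ll n^{-1/2}$.

The later method TriDE [7] tolerates a large fraction of wrong directions by returning to the keypoint matches. It still needs $np^2\gtrsim\log n$, and its theory does not cover arbitrary self-consistent errors. We know of no earlier guarantee in $\mathcal M(n,p,q)$ with constant $q>0$ or logarithmic degree.

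Several of our ideas come from elsewhere. Our update is a rescaling of the bearing-only formation control law of Zhao and Zelazo [8], which they analyze for consistent directions. Sign-type variants of that law have been used to reject disturbances [9]. Geometrically decreasing steps go back to Shor and Goffin [10]. Our comparison of good and bad edges is a null-space condition in the spirit of [2, 11], and propagating it through triangles follows [2].

The threshold we obtain has the same form as that of the binary censored block model [12, 13]. Refining a rough estimate by local votes, and analyzing it on a core of typical vertices, are familiar from planted graph problems [14, 15]. In our problem the unknowns are continuous, distances are missing, and corruptions may be arbitrarily small.

### 1.2 Contributions

1. We prove a deterministic guarantee for a complete location solver, including its initialization (Theorem 2.1). It covers every instance of [1, Theorem 2.1] whose clean graph is parallel rigid. It also applies to graphs with ill-shaped triangles or with none.
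2. In $\mathcal M(n,p,q)$ the solver is order-optimal in $p$ and $q$ together, even as $q\to1/2$. It tolerates noise and additional adversarially placed bad edges (Theorem 2.2).
3. For every fixed $q<1/2$ we find the sharp threshold for exact recovery and attain it in polynomial time. Any diverging average degree suffices to recover all but an arbitrarily small fraction of the cameras exactly (Theorem 2.3).

## 2 The Turn-Sync Framework

Section 2.1 defines the update and §2.2 states the solver. Section 2.3 gives its guarantees, and §2.4 adds the steps that reach the sharp threshold. All proofs are in the supplementary material.

### 2.1 A turning field for location estimation

We write $|\cdot|$ for the norm of $\mathbb R^3$. For $x,y\in(\mathbb R^3)^n$, put
$$x_{ij}=x_i-x_j,\qquad \langle x,y\rangle=\frac1n\sum_i x_i\cdot y_i,\qquad \|x\|_r=\Big(\frac1n\sum_i|x_i|^r\Big)^{1/r}.$$
Let $t^*$ be $t$ after centering and scaling to $\|t^*\|_2=1$. Let $\mathcal T=\{(at_i+b)_i:a\in\mathbb R,\ b\in\mathbb R^3\}$, and let $\operatorname{dist}_r(u)$ be the $\|\cdot\|_r$-distance from $u$ to $\mathcal T$. A graph is *parallel rigid* if $u_{ij}\times t_{ij}=0$ on all its edges forces $u\in\mathcal T$. Without this property, even clean directions do not determine the locations.

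Fix symmetric edge weights $w_{ij}\ge0$, not all zero, and set $D=\max_i\sum_jw_{ij}$. Unless stated otherwise, $w_{ij}=1$ on $E$. Define
$$g_i(x)=\frac1{2D}\sum_{j:\,ij\in E}w_{ij}\,\nu_{ij}\times x_{ij},\qquad \nu_{ij}=\frac{x_{ij}\times\gamma_{ij}}{|x_{ij}\times\gamma_{ij}|},\tag{1}$$
with $\nu_{ij}=0$ when the denominator vanishes.

Each edge turns its baseline $x_{ij}$ toward $\gamma_{ij}$, at an angular speed that does not depend on the size of the residual. We will see that a good edge then contributes $|x_{ij}\times t^*_{ij}|$ to the progress toward $t^*$, while a bad edge subtracts at most the same expression. This holds at every $x$, however far from the truth.

### 2.2 The location solver

**Algorithm 1 (Turn-Sync).**

**Input:** directions $\gamma_{ij}$, weights $w_{ij}$ and step sizes $\eta_k$.

**Steps:** Set $y_i=\sum_jw_{ij}\gamma_{ij}$ and $x^0=y/\|y\|_2$. For $k=0,1,\dots$, set
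$$x^{k+1}=\frac{x^k+\eta_k\,g(x^k)}{\|x^k+\eta_k\,g(x^k)\|_2}.$$

**Output:** the last iterate or, for a constant step size, the average $\bar x$ of the iterates.

One iteration costs $O(n+|E|)$ operations.

### 2.3 Theory for exact location recovery

Define
$$\Delta(u)=\frac1{2Dn}\Big(\sum_{ij\in E_g}w_{ij}|u_{ij}\times t^*_{ij}|-\sum_{ij\in E_b}w_{ij}|u_{ij}\times t^*_{ij}|\Big),\qquad m=\min_{u\notin\mathcal T}\frac{\Delta(u)}{\operatorname{dist}_2(u)}.$$
The minimum exists because $\Delta$ is continuous, homogeneous and invariant under adding elements of $\mathcal T$. For given weights, the *margin* $m$ does not depend on the corrupted values.

To compare with [1], we recall its notation, which applies when every edge lies in a triangle. Let $N_{ij}$ be the set of common neighbors of $i$ and $j$, and let $G_{ij}$ consist of those joined to both by good edges. Let $\pi\tilde s^*_{ij}$ be the angle between $\gamma_{ij}$ and $\gamma^*_{ij}$. Let $\pi\tilde d_{ij,k}$ be the angular distance from $\gamma_{ij}$ to the set of directions that close a triangle with $\gamma_{jk}$ and $\gamma_{ki}$. Put
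$$\lambda=\max_{ij\in E}\frac{|N_{ij}\setminus G_{ij}|}{|N_{ij}|},\qquad \mu=\min_{ij\in E_b}\frac1{|G_{ij}|}\sum_{k\in G_{ij}}\frac{\tilde d_{ij,k}}{\tilde s^*_{ij}}.$$
We also use a purely geometric counterpart of $\mu$. With $\mathbf n_{ijk}$ a unit normal to a plane through $t_i,t_j,t_k$, let
$$\bar\mu=\min_{ij\in E_b}\ \min_{v\perp t_{ij},\,|v|=1}\ \frac1{|G_{ij}|}\sum_{k\in G_{ij}}\frac{\min(|t_{ik}|,|t_{jk}|)}{|t_{ij}|}\,|v\cdot\mathbf n_{ijk}|.$$
If $E_b$ is empty, set $\mu=\bar\mu=1$.

**Theorem 2.1.** *On any graph, suppose that $0<m_0\le m$. Then, for all values of the corrupted directions, Algorithm 1 with $\eta_k=\frac{m_0}{\sqrt2}(1-m_0^2/4)^{k/2}$ satisfies*
$$\|x^k-t^*\|_2\le\sqrt2\,(1-m_0^2/4)^{k/2}\qquad\text{for all }k\ge0.$$
*The parameter-free choice $\eta_k=1/(k+2)$ also gives $x^k\to t^*$.*

*If every edge lies in a triangle, then $m>0$ in each of the following cases.*

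*(i) $G$ is parallel rigid, $\lambda<\bar\mu/(1+\bar\mu)$, and $w_{ij}=|N_{ij}|$.*

*(ii) $([n],E_g)$ is parallel rigid and $\lambda<\mu/(1+\mu)$. For some $\tau\in[\lambda,\mu(1-\lambda))$, the weight $w_{ij}$ is $1$ if at most $\tau|N_{ij}|$ of the $\tilde d_{ij,k}$ are nonzero, and $0$ otherwise.*

Theorem 2.1 of [1] requires every measured triangle angle opposite a good edge to lie in $(\alpha,\pi-\alpha)$. Its bound on $\lambda$ implies $\lambda<\mu\sin^2\alpha/(8e)$. Case (ii) is an elementary count, included to show that this hypothesis is subsumed.

Case (i) removes no edges and uses triangle shapes only through an average. If the constants $\alpha,\mu$ of [1] are valid for all sufficiently small corruptions of $E_b$, then $\bar\mu\ge\mu\sin\alpha$. In that case $\lambda<\frac12\mu\sin\alpha$ suffices. Section A verifies these comparisons.

The larger gain comes from bounding $m$ without triangles. From now on, put
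$$d=np,\qquad\kappa=1-2q.$$
"With high probability" (w.h.p.) refers to an event of probability $1-o(1)$ on which the conclusion holds against every adversary.

**Theorem 2.2.** *There are absolute constants $C,c>0$ with the following property. In $\mathcal M(n,p,q)$, suppose that $\kappa>0$ and $d\kappa^2\ge C\log n$. Let the adversary also corrupt any edge set $H$ of maximum degree at most $c\kappa^2d$. Then w.h.p.:*

*(a) We have $m\ge c\kappa/\sqrt n$. Hence Algorithm 1 reaches error $\omega\le1/2$ in $O(n\kappa^{-2}\log(1/\omega))$ iterations.*

*(b) Suppose the good directions satisfy only $|\gamma_{ij}-\gamma^*_{ij}|\le\sigma$, where $0<\sigma\le c\kappa^4$. With step size $2\sigma$, the average of the first $\lceil\kappa/(192\sigma^2)\rceil$ iterates satisfies $\|a\bar x-t^*\|_1\le C\sigma/\kappa^3$ for some $a>0$.*

### 2.4 The full pipeline and the sharp threshold

Near the threshold, a few atypical cameras may make $m$ negative. The following pipeline handles them. It takes $p$, $q$ and a target accuracy $\omega\in(0,1]$, and uses constants $\theta,R,\delta$ fixed in Section C. Put $L=\lceil\log_2n\rceil$ and $r_l=\frac\omega2(12n^4)^{l-L}$.

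**Rough estimate.** Run Algorithm 1 with constant step $\eta=d^{3/4}/(2D)$, and average the first $\lceil\kappa/(48\eta^2)\rceil$ iterates. Set $\hat t=\sqrt{8/\pi}\,\bar x/\|\bar x\|_1$.

**Convex refinement.** Put $v_{ij}=|\hat t_{ij}|\gamma_{ij}$. Let $E'$ consist of the edges with $|\hat t_i|,|\hat t_j|\le R+1$ and $|v_{ij}-\hat t_{ij}|\le4\delta$. Minimize
$$F(x)=\sum_{ij\in E'}|x_{ij}\times v_{ij}|+\theta d\sum_i|x_i-\hat t_i|\tag{2}$$
to additive accuracy $\theta d\,r_0$.

**Voting.** For $l=0,\dots,L-1$, update all cameras simultaneously as follows. Camera $i$ forms the lines $x_j+\mathbb R\gamma_{ij}$ for $ij\in E$. Each ordered pair of nonparallel lines gives a candidate, namely the point of the first line nearest to the second. The camera moves to a candidate that lies within $5n^2r_l$ of the largest number of lines. If there is no candidate, it stays where it is.

We say that a set $K$ of cameras is *recovered exactly in polynomial time* if the following holds for every $\omega$. After $\operatorname{poly}(n,\log(1/\omega))$ arithmetic operations, the output satisfies $\max_{i\in K}|ax_i+b-t_i|\le\omega$ for some $a>0$ and $b\in\mathbb R^3$. Let
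$$J(q)=(\sqrt{1-q}-\sqrt q)^2.$$

**Theorem 2.3.** *Consider $\mathcal M(n,p,q)$ and fix $\epsilon,\zeta\in(0,1)$.*

*(a) If $q<1/2$ is fixed and $np\to\infty$, then w.h.p. the first two steps recover at least $(1-\zeta)n$ cameras exactly in polynomial time.*

*(b) If $q<1/2$ is fixed and $npJ(q)\ge(1+\epsilon)\log n$, then w.h.p. the pipeline recovers all cameras exactly in polynomial time.*

*(c) Let $p$ and $q$ depend arbitrarily on $n$. If $q\ge1/2$ or $npJ(q)\le(1-\epsilon)\log n$, then there is an adversary against which every estimator returns $t^*$ with probability at most $1/2+o(1)$.*

Part (c) also rules out recovery to every accuracy, by letting $\omega\to0$. Since $\kappa^2/2\le J(q)\le\kappa^2$, it shows that the sampling condition of Theorem 2.2 is optimal up to $C$.

| Guarantee | Edge probability $p$ | Corrupted fraction | Placement of bad edges |
|---|---|---|---|
| ShapeFit [2] | $\Omega(n^{-1/2}\log^{1/2}n)$ | $O(p^4/\log^3n)$ | adversarial |
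| LUD [4] | $\Omega(n^{-1/3}\log^{1/3}n)$ | $O(p^{4/3}/\log^{9/2}n)$ | adversarial |
| Cycle-Sync [1] | $\Omega(n^{-1/2}\log^{1/2}n)$ | $O(1/\log^{1/2}n)$ | independent |
| Theorem 2.2, $q=0$ | $\Omega(\log n/n)$ | a small constant | adversarial |
| Theorem 2.2 | $\Omega\big(\log n/(n(1-2q)^2)\big)$ | any $q<1/2$ | independent |
| Theorem 2.3 (sharp) | $(1+\epsilon)\log n/(nJ(q))$ | any fixed $q<1/2$ | independent |

**Table 1.** Sufficient conditions for recovery. The first three rows restate [1, Table 1] in terms of the corrupted fraction per camera. The corrupted values are adversarial in every row.

## 3 Conclusion and Limitations

One inequality comparing good and bad edges gives global convergence of a simple location solver. In the model of [1], it lowers the number of measurements from order $n^{3/2}\sqrt{\log n}$ to order $n\log n$. It also raises the tolerated corruption from a vanishing fraction to any fraction below $1/2$. Neither can be improved in that model.

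The sharp constant is attained only for fixed $q$. When $q\to1/2$, our upper and lower bounds differ by an absolute factor. We have not optimized the iteration count, the adversarial degree bound, or the powers of $\kappa$ in the noise bound. Our guarantees concern Turn-Sync, so the convergence of Cycle-Sync's own reweighted iteration is not settled here. We report no experiments.

# Supplementary Material

Section A proves Theorem 2.1, Section B proves Theorem 2.2, and Sections C and D prove Theorem 2.3. The letter $C$ denotes absolute constants that may change from line to line.

## A Proofs of the deterministic theory

**Lemma A.1.** *For every $x$ we have $\sum_ig_i(x)=0$, $\langle g(x),x\rangle=0$ and $\|g(x)\|_2\le\|x\|_2$. If $|\gamma_{ij}-\gamma^*_{ij}|\le\sigma$ on $E_g$, then*
$$\langle g(x),t^*\rangle\ge\Delta(x)-2\sigma\|x\|_2.$$

**Proof.** Since $\nu_{ij}=\nu_{ji}$, for every $z$ we have
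$$\langle g(x),z\rangle=\frac1{2Dn}\sum_{ij\in E}w_{ij}\,\nu_{ij}\cdot(x_{ij}\times z_{ij}).$$
The bound $\sum_Ew_{ij}|x_{ij}|^2\le2Dn\|x\|_2^2$ and Cauchy–Schwarz give
$$\frac1{2Dn}\sum_{ij\in E}w_{ij}|x_{ij}||z_{ij}|\le\|x\|_2\|z\|_2.\tag{3}$$
Taking $z$ constant, $z=x$ and $z=g(x)$ proves the first three claims.

Now take $z=t^*$. On a bad edge, $\nu_{ij}\cdot(x_{ij}\times t^*_{ij})\ge-|x_{ij}\times t^*_{ij}|$. On a good edge,
$$\nu_{ij}\cdot(x_{ij}\times\gamma^*_{ij})\ge|x_{ij}\times\gamma_{ij}|-\sigma|x_{ij}|\ge|x_{ij}\times\gamma^*_{ij}|-2\sigma|x_{ij}|.$$
Multiply the last inequality by $|t^*_{ij}|$, sum over the edges, and apply (3). ∎

The iterates are therefore centered, and $\|x^k+\eta_kg(x^k)\|_2\ge1$. The normalization in Algorithm 1 is thus the projection onto the unit ball, which does not increase the distance to $t^*$. With $e_k=\|x^k-t^*\|_2$, we obtain
$$e_{k+1}^2\le e_k^2-2\eta_k\langle g(x^k),t^*\rangle+\eta_k^2.\tag{4}$$

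**Lemma A.2.** *Suppose that $\|t^*\|_4\le2$ and $\langle x^0,t^*\rangle\ge h>0$. Suppose also that, for all $x$ with $\|x\|_2=1$,*
$$\langle g(x),t^*\rangle\ge A\operatorname{dist}_1(x)-\eta,$$
*where $0<\eta\le10^{-4}Ah^3$ and $\eta^2\le h/6$. With constant step $\eta$, the average $\bar x$ of the first $k_*=\lceil h/(6\eta^2)\rceil$ iterates satisfies $\|a\bar x-t^*\|_1\le64\eta/(Ah^2)$ for some $a>0$.*

**Proof.** Put $h_k=\langle x^k,t^*\rangle=1-e_k^2/2$. By (4),
$$h_{k+1}-h_k\ge\eta A\operatorname{dist}_1(x^k)-\tfrac32\eta^2.$$
Since $k_*\le h/(3\eta^2)$, we get $h_k\ge h/2$ for $k\le k_*$, so $\langle\bar x,t^*\rangle\ge h/2$. Summing over $k$ and using convexity gives
$$\operatorname{dist}_1(\bar x)\le\frac1A\Big(\frac1{k_*\eta}+\frac32\eta\Big)\le\frac{8\eta}{Ah}.$$
Both $\bar x$ and $t^*$ are centered, so the translation in a best approximation has norm at most $\operatorname{dist}_1(\bar x)$. Hence $\bar x=a't^*+u$ with $\|u\|_1\le16\eta/(Ah)\le(h/24)^2$.

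It remains to bound $a'$ from below. Hölder's inequality gives $\|t^*\|_1\ge\|t^*\|_2^3/\|t^*\|_4^2\ge1/4$. Thus $|a'|\le8$ and $\|u\|_2\le9$. By Hölder's inequality again,
$$|\langle u,t^*\rangle|\le\|u\|_1^{1/2}\|u\|_2^{1/2}\|t^*\|_4\le h/4.$$
So $a'\ge h/4$, and we take $a=1/a'$. ∎

### Proof of Theorem 2.1

*Initialization.* Let $u$ have i.i.d. $N(0,I_3)$ entries. Then $\mathbb E|u_{ij}\times t^*_{ij}|=\sqrt\pi\,|t^*_{ij}|$, so
$$n\langle y,t^*\rangle=\sum_Ew_{ij}\,\gamma_{ij}\cdot t^*_{ij}\ge\sum_{E_g}w_{ij}|t^*_{ij}|-\sum_{E_b}w_{ij}|t^*_{ij}|=\frac{2Dn}{\sqrt\pi}\,\mathbb E\Delta(u)>0.$$
Hence $x^0$ is well defined and $e_0\le\sqrt2$.

*Convergence.* If $e_k^2\le3$, then $\operatorname{dist}_2(x^k)=e_k\sqrt{1-e_k^2/4}\ge e_k/2$. Lemma A.1 and (4) then give
$$e_{k+1}^2\le e_k^2-m_0\eta_ke_k+\eta_k^2.\tag{5}$$
Let $b_k=\sqrt2(1-m_0^2/4)^{k/2}$, so that $\eta_k=m_0b_k/2$, and assume $e_k\le b_k$. The right side of (5) is convex in $e_k$. It equals $b_{k+1}^2$ at $e_k=b_k$. At $e_k=0$ it equals $m_0^2b_k^2/4$, which is at most $b_{k+1}^2$ because $m\le1$ by (3). Thus $e_{k+1}\le b_{k+1}$, completing the induction.

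For $\eta_k=1/(k+2)$ we have $\sum\eta_k^2<1$, so (5) keeps $e_k^2<3$. It also shows that $e_k^2$ converges and that $\sum\eta_ke_k<\infty$. Hence $e_k\to0$.

*Case (i).* Fix $u\notin\mathcal T$ and put $f_{ij}=|u_{ij}\times t_{ij}|$. For a bad edge $ij$, write the component of $u_{ij}$ orthogonal to $t_{ij}$ as $(f_{ij}/|t_{ij}|)v$ with $|v|=1$. For $k\in G_{ij}$, take the inner product of $u_{ij}=u_{ik}+u_{kj}$ with $\mathbf n_{ijk}$. This gives
$$\frac{f_{ij}}{|t_{ij}|}\,|v\cdot\mathbf n_{ijk}|\le\frac{f_{ik}}{|t_{ik}|}+\frac{f_{jk}}{|t_{jk}|}.$$
Multiply by $\min(|t_{ik}|,|t_{jk}|)$, and sum over $k\in G_{ij}$ and $ij\in E_b$. A good edge $ik$ occurs on the right at most $|N_{ik}\setminus G_{ik}|$ times. Therefore
$$\bar\mu(1-\lambda)\sum_{E_b}|N_{ij}|f_{ij}\le\lambda\sum_{E_g}|N_{ij}|f_{ij}.$$
By rigidity, the two sums are not both zero. Since $\lambda<\bar\mu(1-\lambda)$, we conclude that $\Delta(u)>0$.

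*Case (ii).* For $k\in G_{ij}$ the true direction closes the triangle, so $\tilde d_{ij,k}\le\tilde s^*_{ij}$. In particular $\mu\le1$. A good edge has at most $\lambda|N_{ij}|$ nonzero inconsistencies. A bad edge has at least $\mu|G_{ij}|\ge\mu(1-\lambda)|N_{ij}|$ of them. So $w$ is the indicator of $E_g$, and rigidity gives $m>0$. ∎

**Comment on the comparison with [1].** The condition in [1] is $\lambda<1+z-\sqrt{z^2+2z}$, where $z=eC_\alpha/\mu$ and
$$C_\alpha=\frac{2(\cos\alpha+\sqrt{5-4\cos^2\alpha})}{\sin^2\alpha}\ge\frac4{\sin^2\alpha}.$$
This threshold is less than $1/(2z)\le\mu\sin^2\alpha/(8e)$, which is less than $\mu/(1+\mu)$.

Now suppose that $\alpha,\mu$ are valid for all sufficiently small corruptions. Let $ij\in E_b$ and $k\in G_{ij}$. Letting the corruption vanish shows that the true angles at $t_i$ and $t_j$ lie in $[\alpha,\pi-\alpha]$. By the law of sines, $\min(|t_{ik}|,|t_{jk}|)\ge|t_{ij}|\sin\alpha$. If $\gamma_{ij}\to\gamma^*_{ij}$ along the tangent direction $v$, then $\tilde d_{ij,k}/\tilde s^*_{ij}\to|v\cdot\mathbf n_{ijk}|$. Hence $\bar\mu\ge\mu\sin\alpha$.

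## B Order of the sample complexity

Let $\xi_{ij}$ be $1$, $-1$ or $0$ according as the pair $ij$ is a good edge, a bad edge or a non-edge, before $H$ is chosen. Put $W_{ij}=\xi_{ij}-\kappa p$ for $i\ne j$, and $W_{ii}=0$. With $f_{ij}(u)=|u_{ij}\times t_{ij}|$, we have
$$\sum_{i<j}\xi_{ij}f_{ij}(u)=\kappa p\sum_{i<j}f_{ij}(u)+\Phi(u),\qquad\Phi(u)=\sum_{i<j}W_{ij}f_{ij}(u).\tag{6}$$
We measure both terms in the norm
$$M(u)=\sum_iM_i(u_i),\qquad M_i(v)=|v|+|v\times t_i|.$$
This choice avoids a logarithmic loss from cameras far from the origin.

Write $t=s_0t^*+\bar t$, where $\bar t$ is the mean location. By the law of large numbers, w.h.p. $1\le s_0\le2$, $\|t\|_1\le2$ and $\|t^*\|_4\le2$. Also, for an absolute $c'>0$, each of the balls of radius $1/10$ around $(0,0,0)$, $(1,0,0)$ and $(0,1,0)$ contains at least $2c'n$ locations. We work on this event.

For unit vectors $v,v'$ and any $z\in\mathbb R^3$,
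$$|v\times v'|\,|z|\le|z\times v|+|z\times v'|.\tag{7}$$
To see this, split $v$ into its components parallel and orthogonal to $z$.

**Lemma B.1.** *There is an absolute $c_0\in(0,c']$ with the following property. For every $K\subset[n]$ with $|K|\ge(1-c_0)n$ and every $u$, there are $a,b$ such that*
$$\sum_{i<j\in K}f_{ij}(u)\ge c_0n\sum_{i\in K}M_i(u_i-at_i-b).$$

**Proof.** Call the left side $\Sigma$. Choose indices $j_0,j_1,j_2\in K$ uniformly and independently from the three balls. Put
$$f_*=f_{j_0j_1}+f_{j_0j_2}+f_{j_1j_2},\qquad f_i=f_{ij_0}+f_{ij_1}+f_{ij_2}.$$
Each ball offers at least $c'n$ choices. By averaging, some choice has $nf_*+\sum_Kf_i\le C\Sigma/n$.

Subtract an element of $\mathcal T$ so that $u_{j_0}=0$ and $u_{j_1}\perp t_{j_1j_0}$. This changes no $f_{ij}$, and it gives $|u_{j_1}|\le Cf_*$. Applying (7) with the directions of $t_{j_2j_0}$ and $t_{j_2j_1}$ gives $|u_{j_2}|\le Cf_*$. Thus, for $i\in K$ and $l=0,1,2$,
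$$|u_i\times t_{ij_l}|\le f_i+Cf_*(1+|t_i|).$$
Taking differences bounds $|u_i\times t_{j_1j_0}|$ and $|u_i\times t_{j_2j_0}|$, and hence $|u_i|$ by (7). Also $|u_i\times t_i|\le|u_i\times t_{ij_0}|+|u_i|$. Therefore $M_i(u_i)\le Cf_i+Cf_*(1+|t_i|)$. Summing over $K$ gives $\sum_KM_i(u_i)\le C\Sigma/n$. ∎

**Lemma B.2.** *(a) If $d\ge\log n$, then w.h.p. $|\Phi(u)|\le C\sqrt{d\log n}\,M(u)$ for all $u$.*

*(b) If $d\to\infty$, then w.h.p. $|\Phi(u)|\le nd^{3/4}\|u\|_2$ for all $u$.*

**Proof.** We use the following case of the contraction inequality [16, Theorem 4.12]. For independent uniform signs $\varepsilon_l$, a bounded set $Z\subset\mathbb R^N$ and $r\ge1$,
$$\Big\|\sup_{z\in Z}\Big|\sum_l\varepsilon_l|z_l|\Big|\Big\|_{L^r}\le2\Big\|\sup_{z\in Z}\Big|\sum_l\varepsilon_lz_l\Big|\Big\|_{L^r}.$$
Condition on $t$, and let $U$ be a bounded set that may depend on $t$. Symmetrization replaces $\Phi(u)$ by $\sum_E\varepsilon_{ij}f_{ij}(u)$, at the cost of a factor $2$. Write $|z|=2\,\mathbb E_v|v\cdot z|$ with $v$ uniform on the sphere. Move $\mathbb E_v$ outside by Minkowski's inequality, and apply contraction given $E$. The resulting linear expression is the $v$-component of
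$$\sum_{ij\in E}\varepsilon_{ij}\,u_{ij}\times t_{ij}=\sum_iu_i\times V_i,\qquad V_i=\sum_{j:\,ij\in E}\varepsilon_{ij}t_{ij}.$$
After integrating over $t$, we obtain
$$\Big\|\sup_U|\Phi|\Big\|_{L^r}\le8\,\Big\|\sup_U\sum_i|u_i\times V_i|\Big\|_{L^r}.\tag{8}$$

For (a), write $V_i=P_it_i-Q_i$, where $P_i=\sum_j\varepsilon_{ij}$ and $Q_i=\sum_j\varepsilon_{ij}t_j$ are sums over the neighbors of $i$. Then
$$|u_i\times V_i|\le M_i(u_i)(|P_i|+|Q_i|).$$
Given $E$, the variable $P_i$ is a sum of $\deg i$ signs, and $Q_i\sim N(0,(\deg i)I_3)$. Since $\|\deg i\|_{L^r}\le C(d+r)$, both have $L^r$ norm at most $C\sqrt{r(d+r)}$.

Take $U=\{M\le1\}$ and $r=\log n$. The maximum over $i$ costs a factor $n^{1/r}=e$, so (8) is at most $C\sqrt{d\log n}$. By Markov's inequality, the supremum exceeds $e$ times this bound with probability at most $1/n$.

For (b), take $U=\{\|u\|_2\le1\}$ and $r=1$. Since $\mathbb E|V_i|^2\le6d$, the bound (8) is at most $8n\sqrt{6d}$. Markov's inequality finishes the proof. ∎

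**Lemma B.3.** *Suppose that $\kappa>0$ and $d\kappa^2\to\infty$. Then w.h.p. $\langle x^0,t^*\rangle\ge\kappa/8$. This remains true with the set $H$ and the noise of Theorem 2.2, if $c$ is small enough.*

**Proof.** We have
$$n\langle y,t\rangle\ge\sum_{i<j}\xi_{ij}|t_{ij}|-2\sum_H|t_{ij}|-\sigma\sum_E|t_{ij}|.$$
Note that $\mathbb E|t_{12}|=4/\sqrt\pi$. For typical $t$, the first sum has conditional mean $(2/\sqrt\pi+o(1))\kappa nd$ and conditional variance $O(nd)$. It is therefore at least $\kappa nd$ w.h.p. In the same way, $\sum_E|t_{ij}|\le2nd$. Moreover,
$$\sum_H|t_{ij}|\le c\kappa^2d\sum_i|t_i|\le2c\kappa^2nd.$$
Since $y$ is centered, $s_0\langle y,t^*\rangle=\langle y,t\rangle\ge\kappa d/2$. Finally, each degree has mean and variance at most $d$, so w.h.p. $\|y\|_2^2\le\frac1n\sum_i(\deg i)^2\le4d^2$. ∎

### Proof of Theorem 2.2

For each $i$ we have $\mathbb E\exp\big(\frac18\sum_{j:\,ij\in E}(1+|t_j|)^2\big)\le e^{Cd}$. By a union bound, w.h.p. all these sums are at most $Cd$. In particular, $D\le Cd$.

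Using $|u_i\times t_{ij}|\le M_i(u_i)(1+|t_j|)$ and Cauchy–Schwarz, we get
$$\sum_Hf_{ij}(u)\le\sum_iM_i(u_i)\sum_{j:\,ij\in H}(1+|t_j|)\le C\sqrt c\,\kappa d\,M(u).$$
Given $u$, subtract the element of $\mathcal T$ supplied by Lemma B.1 with $K=[n]$. Then (6) and Lemma B.2(a) give
$$2Dns_0\,\Delta(u)\ge\big(c_0\kappa d-C\sqrt{d\log n}-C\sqrt c\,\kappa d\big)M(u)\ge\tfrac12c_0\kappa d\,M(u),$$
once the constants in the theorem are chosen suitably. Since $M(u)\ge n\|u\|_1$, there is an absolute $c_1>0$ such that
$$\Delta(u)\ge c_1\kappa\operatorname{dist}_1(u)\qquad\text{for all }u.$$
Part (a) follows from $\|u\|_2\le\sqrt n\,\|u\|_1$ and Theorem 2.1. Part (b) follows from Lemmas A.1, B.3 and A.2, with $A=c_1\kappa$, $h=\kappa/8$ and $\eta=2\sigma$. ∎

## C Attaining the sharp threshold

In this section $q<1/2$ and $\zeta$ are fixed, and $d\to\infty$. Put $\theta=c_0\kappa/4$. Choose $R\ge9/\theta$ so large that $\beta=R^{-2}$ satisfies
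$$\beta\le\min(\zeta,c_0),\qquad\Pr(|t_1|>R)\le\beta/10.$$
The constant $\delta\le\theta/12$ is chosen small enough in the proof of Theorem 2.3(a). W.h.p. $nd/4\le|E|\le nd$, and so $D\ge d/2$.

**Lemma C.1.** *W.h.p. $\|\hat t-t\|_1=o(1)$.*

**Proof.** By (6) and Lemmas A.1, B.1 and B.2(b), every $x$ with $\|x\|_2=1$ satisfies
$$\langle g(x),t^*\rangle\ge A\operatorname{dist}_1(x)-\eta,\qquad A=\frac{c_0\kappa d}{4D},\qquad\eta=\frac{d^{3/4}}{2D}.$$
Both $\eta$ and $\eta/A$ are $O(d^{-1/4})$. Lemmas B.3 and A.2 give $\|a\bar x-t^*\|_1=o(1)$ for some $a>0$, after $O(n^2)$ iterations. The claim follows because $\bar t\to0$ and $\|t\|_1\to\sqrt{8/\pi}$ in probability. ∎

Let $e(S,T)$ be the number of ordered pairs $(i,j)\in S\times T$ with $ij\in E$, and let $W(S,T)=\sum_{S\times T}W_{ij}$.

**Lemma C.2.** *For each fixed $\epsilon'>0$, w.h.p. all $S,T\subset[n]$ satisfy*
$$|W(S,T)|\le\epsilon'd(|S|+|T|),\qquad e(S,T)\le p|S||T|+\epsilon'd(|S|+|T|).$$

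**Proof.** Let $k=|S|+|T|\ge1$. Each deviation is a sum of independent centered terms bounded by $4$, with total variance at most $4pk^2$. By Bennett's inequality, it exceeds $\epsilon'dk$ in absolute value with probability at most
$$2\exp\big(-\tfrac18\epsilon'dk\log(1+\epsilon'n/k)\big).$$
For large $d$ this is at most $2(2en/k)^{-2k}$, uniformly in $k\le2n$. There are $\binom{2n}k\le(2en/k)^k$ pairs $(S,T)$, and $\sum_{k=1}^{2n}(2en/k)^{-k}\to0$. ∎

**Lemma C.3.** *W.h.p. there is a set $K$ with $|K|\ge(1-\beta/4)n$ and the following properties. Every $i\in K$ has $|t_i|\le R$, $|\hat t_i-t_i|\le\delta$, degree at most $2d$, and at most $\beta d$ neighbors outside $K$. Moreover, for all $u$,*
$$\Big|\sum_{i<j\in K}W_{ij}f_{ij}(u)\Big|\le\frac{5d}R\sum_{i\in K}|u_i|.\tag{9}$$

**Proof.** *Construction.* Let $S_0$ be the set of vertices that violate one of
$$|t_i|\le R,\qquad|\hat t_i-t_i|\le\delta,\qquad\deg i\le2d,\qquad\sup_{|v|=1}\Big|\sum_{j:\,|t_j|\le R}W_{ij}|v\times t_{ij}|\Big|\le\beta d.$$
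Under the first and third conditions, $\sum_j|W_{ij}|\le3d$, so the last sum is $6Rd$-Lipschitz in $v$. For fixed $v$ and $t$ with $|t_i|\le R$, that sum is centered with variance at most $4R^2d$. Apply Chebyshev's inequality to the degree and to a net of $v$'s of constant size. It shows that a vertex with $|t_i|\le R$ violates one of the last two conditions with probability $O(1/d)$. Markov's inequality, the choice of $R$ and Lemma C.1 now give $|S_0|\le\beta n/8$ w.h.p.

Start from $S=S_0$, and repeatedly add any vertex with more than $\beta d$ neighbors in $S$. If $|S|$ reached $2|S_0|>0$, we would have $e(S,S)>\beta d|S|$ and $p|S|\le\beta d/4$. This contradicts Lemma C.2. So the process stops with $|S|\le\beta n/4$, and we let $K$ be the complement of $S$.

*Terms involving one endpoint.* For $i,j\in K$, write
$$f_{ij}(u)=|u_i\times t_{ij}|+|u_j\times t_{ij}|-\psi_{ij}.$$
The triangle inequality gives $0\le\psi_{ij}\le4R\min(|u_i|,|u_j|)$. For $i\in K$,
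$$\Big|\sum_{j\in K}W_{ij}|u_i\times t_{ij}|\Big|\le\big(\beta d+2R(\beta d+p|S|)\big)|u_i|\le\frac{4d}R|u_i|.$$
It remains to bound $|\sum_{i<j\in K}W_{ij}\psi_{ij}|$ by $(d/R)\sum_K|u_i|$.

*Interaction terms.* Vertices with $u_i=0$ contribute nothing. Give each other vertex the level $l\in\mathbb Z$ with $2^{l-1}<|u_i|\le2^l$. Fix $\rho=2^{-l_0}$, where $l_0$ is a positive integer. Split each level into at most $C_\rho$ cells on which $2^{-l}u_i$ and $t_i$ each vary by at most $\rho$. Here $C_\rho$ depends only on $\rho$ and $R$. Choose one vertex in each cell as its representative.

If the levels of $i$ and $j$ differ by more than $l_0$, replace $\psi_{ij}$ by $0$. Otherwise, replace it by its value at the two representatives. In either case the change is at most $CR\rho(|u_i|+|u_j|)$. Since $\sum_j|W_{ij}|\le3d$, the total change is at most $CR\rho d\sum_K|u_i|$.

After the replacement, $\psi$ is constant on each pair of cells $P,P'$, with value at most $4R\min(2^{l(P)},2^{l(P')})$. Each cell interacts with at most $(2l_0+1)C_\rho$ cells. By Lemma C.2, the remaining sum is at most
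$$4R\epsilon'd\,(2l_0+1)C_\rho\sum_P2^{l(P)}|P|\le8R\epsilon'(2l_0+1)C_\rho\,d\sum_K|u_i|$$
in absolute value. Choosing first $\rho$ and then $\epsilon'$ small enough proves (9). ∎

### Proof of Theorem 2.3(a)

Let $x$ be the output of the convex refinement. Apply Lemma B.1 to $x$ and $K$ to obtain $a,b$. Put $u_i=x_i-at_i-b$ on $K$ and $u_i=0$ elsewhere. Lemma B.1 and (9) give
$$\sum_{i<j\in K}\xi_{ij}f_{ij}(u)\ge(4\theta-5/R)\,d\sum_K|u_i|.\tag{10}$$

A good edge inside $K$ has $|v_{ij}-t_{ij}|\le2\delta$, so it belongs to $E'$. Every edge of $E'$ inside $K$ has $|v_{ij}-t_{ij}|\le6\delta$. We bound the contributions to $F(x)-F(x-u)$ as follows.

- A good edge inside $K$ has zero cost at $x-u$. It contributes $|u_{ij}\times v_{ij}|\ge f_{ij}(u)-6\delta(|u_i|+|u_j|)$.
- A bad edge inside $K$ contributes at least $-f_{ij}(u)-6\delta(|u_i|+|u_j|)$, whether or not it belongs to $E'$.
- An edge from $i\in K$ to the complement contributes at least $-4R|u_i|$, because $|v_{ij}|\le4R$ on $E'$. There are at most $d/R^2$ such edges at $i$.
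- The second term of (2) contributes at least $-\theta d\sum_K|u_i|$.

Adding these bounds and using (10),
$$\theta d\,r_0\ge F(x)-F(x-u)\ge(3\theta-9/R-12\delta)\,d\sum_K|u_i|\ge\theta d\sum_K|u_i|.$$
Hence
$$\sum_{i\in K}|x_i-at_i-b|\le r_0.\tag{11}$$

We next show that the scale $a$ is not degenerate. Since $F(\hat t)\le16R\delta|E|$, we have $\|x-\hat t\|_1\le16R\delta/\theta+o(1)$. Therefore
$$\frac1n\sum_K|(a-1)t_i+b|\le16R\delta/\theta+\delta+o(1).$$
The set $K$ has at least $c'n$ locations near the origin and at least $c'n$ near $(1,0,0)$. Pairing them shows that the left side is at least $0.8c'|a-1|$. For small enough $\delta$ we get $a\ge1/2$. So (11) gives accuracy $2r_0\le\omega$ on $K$.

Finally, $F$ is convex and $\operatorname{poly}(n)$-Lipschitz, and its minimizers lie within $\operatorname{poly}(n)$ of $\hat t$. The ellipsoid method therefore finds $x$ in $\operatorname{poly}(n,\log(1/r_0))$ operations, where $\log(1/r_0)=\log(1/\omega)+O(\log^2n)$. ∎

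### Proof of Theorem 2.3(b)

Put $X_i=\sum_j\xi_{ij}$ and $\Lambda(s)=1-(1-q)e^{-s}-qe^s$. Then $\sup_{s>0}\Lambda(s)=J(q)$. Choose $s>0$ and $\zeta\in(0,1)$ with $\Lambda(s)-9s\zeta>J(q)/(1+\epsilon)$. Chernoff's bound gives
$$\Pr(X_i\le9\zeta d)\le\exp\big(9s\zeta d-(d-1)\Lambda(s)\big)=o(1/n).$$
So w.h.p. $X_i>9\zeta d$ for all $i$.

For distinct $i,j,k$, the density of $(t_{ij},t_{ik})$ is bounded by a constant multiple of an isotropic Gaussian density. Hence $\Pr(|\gamma^*_{ij}\times\gamma^*_{ik}|<n^{-2})\le Cn^{-4}$. W.h.p. all these cross products have norm at least $n^{-2}$.

Apply part (a) with this $\zeta$, and set $z_i=at_i+b$. Let $S_l$ be the set of cameras with $|x_i-z_i|>r_l$ after $l$ voting rounds. By (11), initially there are at most $\zeta n$ of them. Suppose that $|S_l|\le\zeta n$, and let $T$ be the set of cameras with more than $4\zeta d$ neighbors in $S_l$. Lemma C.2 with $\epsilon'=\zeta$ gives
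$$4\zeta d|T|\le\zeta d|T|+\zeta d(|T|+|S_l|),$$
so $|T|\le|S_l|/2$. We claim that $S_{l+1}\subset T$.

Fix $i\notin T$. Call a line *reliable* if it comes from a good edge $ij$ with $j\notin S_l$. Reliable lines pass within $r_l$ of $z_i$. They outnumber the other lines by at least $X_i-8\zeta d\ge2$.

The candidate from two reliable lines lies on the first and within $2r_l$ of the second. By (7), it is within $4n^2r_l$ of $z_i$, so every reliable line votes for it. The winner receives at least as many votes, and is therefore within $5n^2r_l$ of at least two reliable lines. By (7) again, its distance to $z_i$ is at most $2n^2(5n^2+1)r_l\le r_{l+1}$. This proves the claim.

Thus $S_L$ is empty. Since $r_L=\omega/2$ and $a\ge1/2$, all cameras are recovered to accuracy $\omega$. ∎

## D The matching lower bound

We prove Theorem 2.3(c). The adversary draws an independent decoy $t'\sim N(0,I_3)$. A *decoy report* on an edge $ij$ at the attacked camera $i$ is the direction of $t'-t_j$. All other bad edges receive independent uniform directions. Replacing one location by $t'$ changes $t^*$ almost surely. Choose $q_0\in(0,1/2)$ with $J(q_0)\ge(1-\epsilon)/(1-\epsilon/2)$.

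**Case 1: $q\ge1/2$.** Attack camera $1$, giving each of its bad edges a decoy report with probability $(1-q)/q$. True reports and decoy reports are then equally likely. Exchanging $t_1$ and $t'$ leaves the conditional law of the data unchanged, so the success probability is at most $1/2$.

**Case 2: $q<q_0$.** Here $np\le(1-\epsilon/2)\log n$, so with probability $1-o(1)$ the graph has an isolated vertex. Given the graph, the location of that vertex is independent of the data and of the other locations. The success probability is $o(1)$.

**Case 3: $q_0\le q<1/2$.** Put $r=q/(1-q)$, and let $P$ be the law of $\xi$. Let $\xi^i$ be $\xi$ with the signs of all edges at $i$ reversed. With $X_i=\sum_j\xi_{ij}$, we have $P(\xi^i)=r^{X_i}P(\xi)$. Define $Y_i=\min(1,r^{X_i})$ and $Z=\sum_iY_i$. Then
$$P(\xi)Y_i(\xi)=\min\big(P(\xi),P(\xi^i)\big)=P(\xi^i)Y_i(\xi^i).\tag{12}$$
We first show that $Z$ is large and concentrated. We use the bounds $1/r-1\le\kappa/q_0$ and $d\kappa^2\le2\log n$.

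*First moment.* We have $Y_i=r^{X_i/2}r^{|X_i|/2}$ and $\mathbb E\,r^{\xi_{ij}/2}=1-pJ(q)$. Tilting by $r^{\xi_{ij}/2}$ makes $\xi_{ij}$ symmetric with variance at most $p$. Jensen's inequality under the tilted law gives
$$\mathbb EY_i\ge(1-pJ(q))^{n-1}\,r^{\sqrt d/2}\ge n^{-1+\epsilon-o(1)}.$$
Thus $\mathbb EZ\to\infty$.

*Second moment.* Given $\xi_{12}$, the variables $Y_1$ and $Y_2$ are independent with a common mean $\phi(\xi_{12})$. We have $r\le\phi(\pm1)/\phi(0)\le1/r$, and hence $\phi(0)\le\mathbb EY_1/q_0$. Consequently,
$$\operatorname{Cov}(Y_1,Y_2)\le\mathbb E\big(\phi(\xi_{12})-\phi(0)\big)^2\le p\kappa^2q_0^{-4}(\mathbb EY_1)^2=o\big((\mathbb EY_1)^2\big).$$
Since also $\operatorname{Var}Y_i\le\mathbb EY_i$, it follows that $Z/\mathbb EZ\to1$ in $L^2$. We may therefore choose $Z_0=(1+o(1))\mathbb EZ$ with $\mathbb E[Z\mathbf 1_{Z>Z_0}]=o(\mathbb EZ)$.

*The attack.* Given $\xi$, the adversary selects camera $i$ with probability
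$$\frac{Y_i(\xi)}{Z_0}\,\mathbf 1\{Z(\xi)\le Z_0,\ Z(\xi^i)\le Z_0\},$$
and otherwise selects no camera. These probabilities sum to at most $1$. All bad edges at the selected camera receive decoy reports. By (12), some camera is selected with probability at least
$$\frac{\mathbb EZ-2\,\mathbb E[Z\mathbf 1_{Z>Z_0}]}{Z_0}=1-o(1).$$

On the event that $i$ is selected, consider the map that exchanges $t_i$ with $t'$ and replaces $\xi$ by $\xi^i$. This involution preserves probability by (12). It leaves the graph and every observed direction unchanged, but it changes $t^*$ almost surely. An estimator is therefore correct on at most half of this event, and its total success probability is at most $1/2+o(1)$. ∎
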